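# Exact Excess Loss and Optimal Prior Estimation for Ranking Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When units are measured with unequal precision, the best way to rank them depends on the distribution of their true values. Kenney, He and Gu (2016) gave approximations, without error bounds, for the cost of using the wrong prior when the errors are small and normal. We prove these approximations with remainder $o(\sigma^4)$, where $\sigma$ is the largest standard error, for all standardised errors with $P(|Z|>t)=o(t^{-4})$ and all true priors with a square-integrable derivative. Neither condition can be weakened. We then give a ranking method which estimates the prior from the data and removes the leading term of the cost. Over Sobolev classes of priors, we find the minimax order of the remaining cost for every joint rate at which the number of units grows and the errors shrink. When estimation of the prior is the dominant source of cost, we also find the exact minimax constant.

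**Keywords:** Empirical Bayes; posterior mean ranking; choice of prior; Pinsker constant

## 1 Introduction

A laboratory choosing genes for further study, or a company choosing which of its experiments to pursue, has to order many units using estimates of unequal precision. The formal study of such problems goes back to Bechhofer (1954). Even when all the estimates are fairly precise, the best order need not be the order of the estimates.

For a simple illustration, let the true values be standard normal, and take two units with estimates 2.01 and 2.00 and standard errors 0.1 and 0.01. Their posterior means are about 1.99 and 2.00, so the second unit should be ranked first. If the standard errors are of size $\sigma$, such reversals affect a proportion of order $\sigma^2$ of the pairs, and each gains an amount of order $\sigma^2$. We therefore expect the choice of prior to matter at order $\sigma^4$ per pair.

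Bayesian ranking methods differ in their loss functions; see Henderson and Newton (2016) and Gu and Koenker (2023). For the total value of the selected units, the Bayes rule ranks by posterior mean (Gupta and Hsiao, 1983). Kenney, He and Gu (2016, Proposition 2.1) considered this rule when an *estimating prior* $\hat\pi$ replaces the *true prior* $\pi$. For two units with small normal errors, they approximated the additional loss by
$$\tfrac12(\sigma_1^2-\sigma_2^2)^2\int_a^\infty\pi^2(\lambda-\hat\lambda)^2,\qquad \lambda=-\pi'/\pi,\quad\hat\lambda=-\hat\pi'/\hat\pi .$$
Their derivation is a formal Taylor expansion. It does not control the regions where $\pi$ is small, in which the posterior mean can be far from its expansion. They also asked about other error distributions, and about estimating the prior in a way suited to ranking. Kenney (2019) later proved consistency under misspecified priors as the errors shrink.

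Other work keeps the size of the errors fixed. With normal errors, Liang (2000) obtained regret $O((\log n)^{3/2}/n)$ for a single threshold decision. Coey and Hung (2022) bounded selection regret by the square of the rate at which the prior is estimated. Chen (2022) bounded it by the root mean squared error of the posterior means, and Chen *et al.* (2025) obtained regret bounds within a chosen class of selection rules. For squared error loss, Chen, Deb and Ignatiadis (2026) allow approximately normal errors, with variances bounded away from zero. For a different objective, Liang (2025) shows that corrections based on the score function work for many distributions of small errors. None of these results identifies the $\sigma^4$ term of the ranking loss, or the smallest loss attainable when the errors shrink.

Our aim is to determine both. We find when the approximation above is valid. We then show that every ranking method implicitly estimates $\lambda$, and pays the error of that estimate in squared norm with weight $\pi^2$. This leads to a minimax constant of the type found by Pinsker (1980); see Efromovich (2008) for densities. Dalalyan, Golubev and Tsybakov (2006) found a similar link between second-order risk and derivative estimation for a shift parameter. Estimation of $\lambda$ with weight $\pi$ is studied by Wibisono, Wu and Yang (2024).

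The formal problem is as follows. The values $\theta_1,\dots,\theta_n$ are independent with density $\pi$, and we observe $x_i=\theta_i+\varepsilon_i$. The errors are independent of each other and of the $\theta_i$. They have mean zero and known variances $v_i=\sigma_i^2>0$, and we put $\sigma=\max_i\sigma_i$. A misranked pair costs $|\theta_i-\theta_j|$. As Kenney, He and Gu observe, the sum of these costs equals the value lost from the top $k$ units, summed over $k$. The *optimal ranking* uses the posterior mean under the true prior and the true error distributions. The *excess loss* of a method is its expected loss minus that of the optimal ranking.

Section 2 gives the expansion of the loss and the necessity of its conditions. Section 3 gives the non-parametric method and the minimax results. Section 4 contains examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Theory

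We write $\|\cdot\|$ for the $L^2$ norm and $\mathcal F$ for the Fourier transform. The number $3.14159\ldots$ is written $\varpi$. Put
$$|u|_\beta^2=\frac1{2\varpi}\int|\omega|^{2\beta}|\mathcal Fu(\omega)|^2\,d\omega .$$
The space $H^1$ consists of the locally absolutely continuous functions with $u,u'\in L^2$. We use the Hardy–Littlewood inequality $\|Mu\|\le C\|u\|$, where $Mu(x)=\sup_{t>0}(2t)^{-1}\int_{x-t}^{x+t}|u|$ (Stein, 1970).

### 2.1 Posterior mean for a general error distribution

Define
$$f_i(x)=\mathbb E\,\pi(x-\varepsilon_i),\qquad g_i(x)=-\mathbb E\,\varepsilon_i\pi(x-\varepsilon_i),\qquad b_i=g_i/f_i ,$$
with $b_i=0$ where $f_i=0$. Then $x_i$ has density $f_i$, and the posterior mean of $\theta_i$ is $x_i+b_i(x_i)$.

To expand $b_i$, we balance the tails of the errors against the smoothness of $\pi$. Let $L:[0,\infty)\to[1,\infty)$ be non-decreasing and equal to 1 on $[0,1]$, with $L(t)/t$ non-increasing. In Sections 2.1 and 2.2 we assume that $\pi\in H^1$ and
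$$P(|\varepsilon_i|>\sigma t)\le\kappa\,t^{-4}L(t)^{-2}\qquad(t\ge1).\tag{1}$$
Unless indicated otherwise, constants in these two sections depend only on $\kappa$. In particular, $\sigma$ need not be small.

We measure the Taylor remainder by a maximal function of the kind used by Calderón (1972):
$$W(x)=\sup_{t\ne0}\frac{|\pi(x+t)-\pi(x)-t\pi'(x)|}{|t|\,L(|t|/\sigma)} .$$

**Lemma 2.1.**

(i) *We have $W\le3M\pi'$ almost everywhere. If $L$ is unbounded, then $W\to0$ almost everywhere and in $L^2$ as $\sigma\to0$.*

(ii) *If $L(t)=\max(1,t)^\gamma$ with $0<\gamma\le1$, then $\|W\|\le C_\gamma\sigma^\gamma|\pi|_{1+\gamma}$.*

Fix a point $x$ at which $\pi$ is differentiable and $W$ is finite. Write
$$p=\pi(x),\qquad q=\pi'(x),\qquad\eta=\min\{1,\sigma(|q|+W)/p\}.$$
If $p=0$, then $q=0$, and we set $\eta=1$. The next lemma shows that wherever the usual expansion of the posterior mean can fail, $W$ controls the prior density itself.

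**Lemma 2.2.** *There is a constant $c_0\in(0,\frac12)$ for which the following hold.*

(i) *If $\sigma|q|\le2p$, then $\sigma q^2\le4pW$. Otherwise $|q|\le2W$. In both cases $\eta|q|\le6W$.*

(ii) *If $\eta\le c_0$ and $|z-x|\le\sigma$, then $|f_i(z)/p-1|\le C\eta\le\frac12$, $|b_i(z)|\le\sigma/4$, and*
$$|b_i(z)-v_iq/p|\le C\sigma^2W/p .$$

(iii) *If $\eta>c_0$, then $|q|\le CW$ and $p\le C\sigma W$.*

### 2.2 Loss function for an arbitrary ranking method

Consider two units with observations $x$ and $y$. Put $d=x-y$ and $\tau=v_1-v_2$. Let $\delta(x,y)$ be the probability that a method ranks unit 1 first. Conditioning on the observations, its excess loss on the event $x_1>a$ is
$$R_a=\iint_{x>a}f_1(x)f_2(y)\,\ell\big(d+b_1(x)-b_2(y),\delta(x,y)\big)\,dy\,dx,\tag{2}$$
where $\ell(t,\delta)=t(1_{t>0}-\delta)\ge0$. We write $R=R_{-\infty}$. For fixed $x$, let $r(x)$ be the integral of the integrand in (2) over $|y-x|\le\sigma$.

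**Proposition 2.3.**

(i) *The region $|d|>\sigma$ contributes to $R$ at most*
$$C\sigma^4\|W\|^2+2\iint_{|d|>\sigma}f_1(x)f_2(y)\,|d|\,|\delta-1_{d>0}|\,dy\,dx .$$

(ii) *Suppose the method follows the sign of $d+s(x,y)$, with ties broken arbitrarily. For any real $\psi$, put $\Gamma=\sup_{|y-x|\le\sigma}|s(x,y)-\tau\psi|$. Then*
$$\sqrt{2r(x)}\le(1+C\eta)\,|\tau|\,|q-p\psi|+C(p\Gamma+\sigma^2W).$$

(iii) *For any method, put $S(x)=\int_{x-\sigma}^{x+\sigma}\delta(x,y)\,dy-\sigma$. Then*
$$\sqrt{2r(x)}\ge(1-C\eta)\,|\tau q-pS(x)|-C\sigma^2W .$$

Part (iii) assumes neither monotonicity nor that the method comes from a prior. It shows that any method pays for the error of $S/\tau$ as an estimate of $\pi'/\pi$.

### 2.3 Loss from an estimating prior

Call a positive, possibly improper, estimating prior $\hat\pi$ *regular for $\pi$* if:

- $\log\hat\pi$ is locally absolutely continuous, and $\hat\lambda=-(\log\hat\pi)'$ is continuous at almost every point;
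- $|\hat\lambda|\le\Lambda$ for some Lipschitz function $\Lambda\ge1$ with $\Lambda\pi\in L^2$.

The posterior mean under $\hat\pi$ is always computed with a normal likelihood, whatever the true error distribution.

**Theorem 2.4.** *Let $\pi\in H^1$ and $a\in[-\infty,\infty)$. Let $\varepsilon_i=\sigma_iZ_i$, where $Z_1,Z_2$ have fixed distributions with mean 0, variance 1 and $t^4P(|Z_i|>t)\to0$ as $t\to\infty$. The following hold as $\sigma\to0$, uniformly in $\sigma_1/\sigma_2$.*

(i) *The optimal expected loss is $\frac12(v_1+v_2)\|\pi\|^2+o(\sigma^2)$. If the fourth moments are finite, it is*
$$\frac{v_1+v_2}{2}\|\pi\|^2-\left(\frac{\mathbb E(\varepsilon_1-\varepsilon_2)^4}{8}+\frac{(v_1-v_2)^2}{2}\right)\|\pi'\|^2+o(\sigma^4).$$

(ii) *For posterior mean ranking with a regular estimating prior,*
$$R_a=\tfrac12(v_1-v_2)^2\int_a^\infty\pi^2(\lambda-\hat\lambda)^2+o(\sigma^4).$$

(iii) *For ranking by the point estimates,*
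$$R_a=\tfrac12(v_1-v_2)^2\int_a^\infty\pi'^2+o(\sigma^4).$$

*For finite $a$, parts (ii) and (iii) need the smoothness of $\pi$ and the conditions on $\hat\pi$ only on some half-line $[a_0,\infty)$ with $a_0<a$. In that case we assume that $\pi$ is bounded, $\Lambda\pi\in L^2(\mathbb R)$, and $\hat\pi$ is integrable below $a_0$.*

The conditions on the errors and on the true prior are both necessary for (iii) with $a=-\infty$.

**Proposition 2.5.** *Rank by the point estimates.*

(i) *Suppose $t^4P(|Z_1|>t)$ does not tend to zero. Then for every compactly supported density $\pi$, taking $\sigma_1=\sigma_2=\sigma$ gives $\limsup_{\sigma\to0}R/\sigma^4>0$.*

(ii) *Suppose the errors are normal, $\sigma_1/\sigma_2\ne1$ is fixed, and $\pi\in L^2\setminus H^1$. Then $R/\sigma^4\to\infty$.*

Ranking loss therefore characterises $H^1$ among square-integrable densities, in the spirit of Bourgain, Brezis and Mironescu (2001).

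## 3 Non-parametric Prior

Theorem 2.4 suggests estimating $\pi'/\pi$ directly. Choose $\beta>1$ and $1\le\Omega\le K\le1/(2\sigma)$. Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. From $x_1,\dots,x_n$, form two estimates:

- $D$ is the derivative of the kernel density estimate whose kernel has Fourier transform $(1-|\omega/\Omega|^{\beta-1})_+$. This is Pinsker's filter for a derivative.
- $F$ is the kernel density estimate whose kernel has Fourier transform $\chi(\omega/K)$.

We rank by
$$x_i+v_i\hat\psi(x_i),\qquad\hat\psi=\frac{D}{\max(F,|D|/K)},\tag{3}$$
with $\hat\psi=0$ where $D=0$. This uses the error distributions only through their variances.

For a ranking of $n$ units, let $\bar R$ be the total excess loss divided by $\binom n2$. Let $V$ be the average of $\frac12(v_i-v_j)^2$ over pairs, which is the sample variance of the $v_i$. In this section the errors may depend on $n$, and $\sigma\to0$ as $n\to\infty$, at any rate.

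**Theorem 3.1.** *Suppose $\sup_{n,i}t^4P(|\varepsilon_i|>\sigma t)\to0$ as $t\to\infty$. With $\beta=2$ and $\Omega=K=\min(n^{1/5},\sigma^{-1/2})$, the ranking (3) has $\bar R=o(\sigma^4)$ for every $\pi\in H^1$.*

A single method thus removes the leading term in Theorem 2.4(ii) for every such true prior, however heavy its tails. We next ask how small the remaining loss can be.

Fix $\beta>1$ and $Q,Q'>0$, and put $\gamma=\min(\beta-1,1)$. Let $\mathcal P$ be the class of densities with $|\pi|_\beta^2\le Q$. Only when $\beta>2$, we also require $\int\pi^2|\lambda|^{2\beta}\le Q'$. These densities may vanish and need not have any moments.

Let $\mathcal E$ consist of all choices of error distributions with mean zero, the given variances, and $\mathbb E|\varepsilon_i|^{4+2\gamma}\le\kappa\sigma_i^{4+2\gamma}$. We fix $\kappa\ge15$, so that normal errors are included. Define
$$\Omega_n=\left(\frac{\varpi(\beta+2)(2\beta+1)Qn}{\beta-1}\right)^{1/(2\beta+1)},\qquad\rho_n=\frac{(\beta-1)\,\Omega_n^3}{3\varpi(\beta+2)\,n}.$$

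**Theorem 3.2.** *Suppose $V\ge c\sigma^4$ for a fixed $c>0$. The infima below are over all ranking methods, including randomised ones.*

(i) *We have*
$$\inf\ \sup_{\mathcal P\times\mathcal E}\bar R\ \asymp\ \sigma^4\left(n^{-\frac{2\beta-2}{2\beta+1}}+\sigma^{2\gamma}\right).$$
*This order is attained by (3) with $\Omega=K=\min(\Omega_n,1/(2\sigma))$.*

(ii) *Suppose $\sigma^{2\gamma}=o(\rho_n)$. Let $\alpha_n\downarrow0$ arbitrarily slowly, and put $\mathcal P_n=\{\pi\in\mathcal P:P(|\theta|>\log n)\le\alpha_n\}$. Then*
$$\inf\ \sup_{\mathcal P_n\times\mathcal E}\bar R=(1+o(1))\,V\rho_n .$$
*This is attained by (3) with $\Omega=\Omega_n$ and $K/\Omega_n\to\infty$ sufficiently slowly. The same value is minimax if the error distributions are any given member of $\mathcal E$, known to the method.*

The first term in (i) is the cost of not knowing the prior. The second is the cost of not knowing the shapes of the errors. Part (ii) shows that when the first term dominates, knowing those shapes does not even improve the constant. For $\beta\le2$, its condition is $\sigma=o(n^{-1/(2\beta+1)})$.

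## 4 Examples

Kenney, He and Gu use normal, exponential and Pareto priors, with $a$ at the 90th percentile of the true prior. The last part of Theorem 2.4 covers all nine of their combinations. Take $\Lambda$ constant for an exponential or Pareto estimating prior, and proportional to $1+|x|$ for a normal one. For a Pareto true prior of index $\alpha$ and a normal estimating prior, $\Lambda\pi\in L^2$ exactly when $\alpha>\frac12$. This is the whole range in which their integral is finite.

The cutoff is essential for priors with jumps. An exponential true prior is not in $H^1$, so over the full ranking Proposition 2.5(ii) applies.

Standardised Student errors satisfy the tail condition exactly when they have more than four degrees of freedom. With three or four, the expansion fails even for smooth compactly supported priors.

For the class $\int\pi''^2\le Q$, Theorem 3.2(i) gives the order $\sigma^4n^{-2/5}+\sigma^6$. When $\sigma=o(n^{-1/5})$, the value in Theorem 3.2(ii) is
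$$\frac{(20\varpi Q)^{3/5}}{12\varpi}\,Vn^{-2/5}\approx0.318\,Q^{3/5}\,Vn^{-2/5}.$$

## 5 Conclusions and Future Work

For small errors, ranking is equivalent to estimating $\pi'/\pi$ with weight $\pi^2$, for a class of errors much wider than the normal. With unequal variances, a fixed misspecified prior costs a multiple of $\sigma^4$ per pair. The ranking (3) removes this term, and with suitable tuning its remaining loss is minimax.

### 5.1 Future Work

The tuning in Theorem 3.2 uses $\beta$ and $Q$, and we have not proved that it can be chosen from the data. The lower bound of order $\sigma^{4+2\gamma}$ uses unknown error shapes, so it does not settle the case of known normal errors outside the range of Theorem 3.2(ii). We have also not studied the performance of (3) by simulation.

## Appendix A. Loss Function Calculation

**Proof of Lemma 2.1.** (i) The numerator in $W$ is $\left|\int_0^t(\pi'(x+s)-\pi'(x))\,ds\right|$, which is at most $3|t|M\pi'(x)$ for almost every $x$. At a point of differentiability it is $o(|t|)$ as $t\to0$. For $|t|\ge t_0>0$, the ratio is at most $3M\pi'(x)/L(t_0/\sigma)$, which tends to zero. Thus $W\to0$ almost everywhere, and in $L^2$ by dominated convergence.

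(ii) The denominator is at least $|t|^{1+\gamma}\sigma^{-\gamma}$. For $\gamma=1$, the numerator is at most $2t^2M\pi''(x)$. For $\gamma<1$, Cauchy–Schwarz bounds its square by
$$|t|^{2+2\gamma}\int|\pi'(x+s)-\pi'(x)|^2|s|^{-1-2\gamma}\,ds .$$
By Plancherel's theorem, the last integral integrates over $x$ to $C_\gamma|\pi|_{1+\gamma}^2$. ∎

We shall use $L(st)\le sL(t)$ for $s\ge1$. Put $U=|\varepsilon_i|/\sigma$. Summing (1) over dyadic intervals gives
$$\mathbb E(1+U)^2L(U)\le C,\qquad\mathbb E[U^2L(U);U>t]\le\frac{C}{t^2L(t)}\quad(t>0).\tag{4}$$

**Proof of Lemma 2.2.** We use positivity as in Glaeser's (1963) inequality. Since $\pi(x\pm t)\ge0$,
$$|q|\le p/t+tW/\sigma\qquad(t\ge\sigma).\tag{5}$$
If $0<\sigma|q|\le2p$, take $t=2p/|q|$. This gives $\sigma q^2\le4pW$, and hence $\eta|q|\le4W+2W$. If $\sigma|q|>2p$, take $t=\sigma$ to get $|q|\le2W$. This proves (i).

For $|z-x|\le\sigma$, the value $\pi(z-\varepsilon_i)$ differs from $p+(z-x-\varepsilon_i)q$ by at most $2\sigma(1+U)L(U)W$. By (4),
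$$|f_i(z)-p|\le\sigma|q|+C\sigma W,\qquad|g_i(z)-v_iq|\le C\sigma^2W .\tag{6}$$
If $\eta\le c_0$ and $c_0$ is small enough, this gives the bound on $f_i$, and $|b_i(z)|\le C\sigma\eta\le\sigma/4$. It also gives
$$|b_i(z)-v_iq/p|\le C\sigma^2(W+\eta|q|)/p,$$
so (ii) follows from (i).

If $\eta>c_0$, then $p\le\sigma(|q|+W)/c_0$. Taking $t=2\sigma/c_0$ in (5) gives $|q|\le CW$, and then $p\le C\sigma W$. ∎

**Proof of Proposition 2.3.** (i) If $|b_1(x)|$ and $|b_2(y)|$ are both less than $|d|/2$, the optimal ranking follows the sign of $d$. Then $\ell\le2|d|\,|\delta-1_{d>0}|$, which gives the second term.

Otherwise, by symmetry suppose that $|b_1(x)|=\sigma t$ is the larger of the two. Then $\sigma<|d|\le2\sigma t$ and $\ell\le4|b_1(x)|$. Since $t>\frac12$, Lemma 2.2(ii) forces $\eta>c_0$. Lemma 2.2(iii) then gives
$$\pi(x+h)\le CW(\sigma+|h|)L(|h|/\sigma)\quad\text{for all }h.$$
With (4), this yields $f_2(y)\le CW\sigma tL(t)$ for $|y-x|\le2\sigma t$.

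Errors with $U\le t/2$ contribute at most $\sigma tf_1(x)/2=|g_1(x)|/2$ to $|g_1(x)|$. Hence, again by (4),
$$|g_1(x)|\le2\,\mathbb E\big[|\varepsilon_1|\pi(x-\varepsilon_1);U>t/2\big]\le\frac{CW\sigma^2}{t^2L(t)} .$$
The integral over $y$ is therefore at most
$$4|g_1(x)|\cdot4\sigma t\cdot CW\sigma tL(t)\le C\sigma^4W(x)^2 .$$
Integrating over $x$ proves (i).

For (ii) and (iii), first suppose $\eta>c_0$. By (6) and Lemma 2.2(iii), the integrand on $|d|\le\sigma$ is at most
$$\sigma f_1f_2+|g_1|f_2+f_1|g_2|\le C\sigma^3W^2 .$$
This proves (ii). Part (iii) is trivial once $C\ge1/c_0$.

Now suppose $\eta\le c_0$, and put $B=\tau q/p$, so that $|B|\le\sigma/2$. For $|d|\le\sigma$, Lemma 2.2(ii) gives
$$(f_1f_2)^{1/2}=p(1+O(\eta)),\qquad|b_1(x)-b_2(y)-B|\le e:=C\sigma^2W/p .$$

(ii) Put $A=|\tau\psi-B|$. There is a loss only if $d+B$ lies within $e+\Gamma$ of the interval between $0$ and $B-\tau\psi$. There, $\ell\le|d+B|+e$. So
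$$\int_{|d|\le\sigma}\ell\,dy\le\tfrac12\big(A+3(e+\Gamma)\big)^2 .$$
Multiplying by $p^2(1+C\eta)^2$ gives the result.

(iii) Put $A=|S-B|$. We may assume $A>e$. Suppose $S>B$. The part of $|d|\le\sigma$ with $d+B+e\ge0$ has length at most $\sigma+B+e$, so $\delta$ has integral at least $A-e$ over the rest. On the rest, $\ell\ge|d+B+e|\,\delta$. Since $0\le\delta\le1$,
$$\int_{|d|\le\sigma}\ell\,dy\ge\tfrac12(A-e)^2 .$$
If $S<B$, the same argument applies to $1-\delta$. The lower bound on $f_1f_2$ completes the proof. ∎

**Proof of Theorem 2.4.** Condition (1) holds with a fixed unbounded $L$. To construct one, put $m(t)=\max_i\sup_{s\ge t}s^4P(|Z_i|>s)$ and $\kappa=1+m(1)$. For $t\ge1$, take
$$L(t)=\inf_{1\le s\le t}\frac ts\min\left\{s,\sqrt{\kappa/m(s)}\right\}.$$

(ii) Let $\hat{\mathbb E}_z$ denote posterior expectation under $\hat\pi$, given a normal observation $z$ of variance $v\le\sigma^2$. Since $|\log\hat\pi|$ grows at most quadratically, for small $\sigma$ we can integrate by parts to get
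$$\hat{\mathbb E}_z(\theta-z)=-v\hat{\mathbb E}_z\hat\lambda(\theta),\qquad\hat{\mathbb E}_z(\theta-z)^2=v-v\hat{\mathbb E}_z(\theta-z)\hat\lambda(\theta).$$
We have $|\hat\lambda(\theta)|\le\Lambda(z)+C|\theta-z|$. The second identity and Cauchy–Schwarz therefore give
$$\big(\hat{\mathbb E}_z(\theta-z)^2\big)^{1/2}\le C(\sigma+\sigma^2\Lambda(z)).$$

Write the estimated posterior mean as $z+\hat b_i(z)$. The first identity now gives $|\hat b_i|\le C\sigma^2\Lambda$. At a continuity point $x$ of $\hat\lambda$, for every $\zeta>0$ we have $|\hat\lambda(\theta)-\hat\lambda(x)|\le\zeta+C_{x,\zeta}|\theta-x|$. Hence
$$\sup_{|z-x|\le\sigma}|\hat b_i(z)+v_i\hat\lambda(x)|=o(\sigma^2).$$

Apply Proposition 2.3 with $s=\hat b_1(x)-\hat b_2(y)$ and $\psi=-\hat\lambda(x)$. Then $\Gamma\le C\sigma^2\Lambda(x)$. For almost every $x$, we have $\Gamma=o(\sigma^2)$, $W\to0$, and eventually $|S-\tau\psi|\le\Gamma$. Moreover, either $\eta\to0$ or $p=q=0$. Parts (ii) and (iii) of the proposition give
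$$r(x)=\tfrac12\tau^2(q+p\hat\lambda(x))^2+o(\sigma^4).$$
Part (ii) also bounds $r/\sigma^4$ by the integrable function $C\{(M\pi')^2+\Lambda^2\pi^2\}$. Dominated convergence gives the stated main term.

It remains to bound the region $|d|>\sigma$. The first term in Proposition 2.3(i) is $o(\sigma^4)$. The method can disagree with the point estimates only if $|d|\le|\hat b_1(x)|+|\hat b_2(y)|$. Since $\Lambda$ is Lipschitz, for small $\sigma$ this implies $|d|\le C\sigma^2\min(\Lambda(x),\Lambda(y))$. Using $2f_1f_2\le f_1^2+f_2^2$, the second term is at most
$$C\sigma^4\sum_{i=1}^2\int_{\Lambda\ge1/(C\sigma)}\Lambda^2f_i^2 .$$
Now
$$\Lambda(x)f_i(x)\le\mathbb E(\Lambda\pi)(x-\varepsilon_i)+C\,\mathbb E|\varepsilon_i|\pi(x-\varepsilon_i),$$
and the right side converges to $\Lambda\pi$ in $L^2$. So the second term is also $o(\sigma^4)$.

(iii) Take $\hat\pi=\Lambda=1$.

(i) The density of $\theta_1-\theta_2$ is the even function
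$$h(t)=\|\pi\|^2-\tfrac12\|\pi(\cdot+t)-\pi\|^2 .$$
The point estimates misrank when $\theta_1-\theta_2$ lies between $0$ and $\varepsilon_2-\varepsilon_1$. Their expected loss is therefore $\mathbb E\int_0^{|\varepsilon_1-\varepsilon_2|}t\,h(t)\,dt$. The function $h$ is bounded and continuous. Also, $\|\pi(\cdot+t)-\pi\|^2/t^2$ is at most $\|\pi'\|^2$ and tends to it as $t\to0$. Dominated convergence gives both expansions, after subtracting (iii).

*The half-line version.* Write $a_0=a-2h_0$ and $I=[a-h_0,\infty)$. On $I$,
$$W(x)\le3M(\pi'1_{[a_0,\infty)})(x)+2\|\pi\|_\infty/(x-a_0).$$
This bound lies in $L^2(I)$, and $W\to0$ almost everywhere on $I$ as before. For $x,y\in I$, the proof of Proposition 2.3 uses $W$ only on $I$.

Compare $\hat\pi$ with its continuation by a constant below $a_0$, which is regular. For $z\in I$ and small $v$, the region $\theta<a_0$ contributes at most $e^{-(z-a_0)^2/(4v)}$ to the unnormalised posterior integral of $1+|\theta-z|$ under either prior. The normalising constants are at least $e^{-C(1+z^2)}$. The two posterior means therefore differ by $o(\sigma^2)\Lambda(z)$, uniformly on $I$. Thus the proof above covers $x>a$, $y\in I$.

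Finally, suppose $x>a$ and $y<a-h_0$. A posterior mean computed with a normal likelihood is increasing in the observation, so for small $\sigma$ unit 1 is ranked first throughout this region. The excess loss there is at most the actual loss, which is at most
$$\mathbb E\big[|\varepsilon_1-\varepsilon_2|;|\varepsilon_1-\varepsilon_2|>h_0\big]=o(\sigma^4).\qquad∎$$

## Appendix B. Necessity of the Conditions

**Proof of Proposition 2.5.** The gain of any method over the point estimates is a lower bound for $R$.

(i) After an affine change, we may assume that $\mathbb E\theta=0$, $|\theta|\le1$, and $\limsup t^4P(Z_1>t)>c>0$. There are $t_k\to\infty$ with
$$t_k^4P(Z_1>t_k)\ge c,\qquad P(Z_1>t_k/2)\le32P(Z_1>t_k).$$
To find them, start from a large $t_*$ satisfying the first inequality, and halve it for as long as the second fails. Each step increases both $t^4P(Z_1>t)$ and $t^5P(Z_1>t)$, so the process stops at some $t\ge(ct_*)^{1/5}$.

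Fix a positive integer $N$ and put $\sigma=4N/t_k$. Then $p_k:=P(\varepsilon_1>4N)\ge c\sigma^4/(4N)^4$. Divide $(2N,4N]$ into $N$ intervals of length 2. One of them, say $(T-1,T+1]$, contains $\varepsilon_1$ with probability at most $32p_k/N$. Consequently
$$P(x_1>T)\ge p_k,\qquad|\mathbb E[\theta_1;x_1>T]|\le32p_k/N .$$
Reversing the ranking on the event $\{x_1>T,\ 0<x_2<2\}$ therefore gains at least
$$p_k\big(\mathbb E\theta_+-o(1)-32/N\big).$$
Taking $N$ large proves (i).

(ii) Put $s^2=v_1+v_2$ and $k=\tau/s^2$, which is a non-zero constant. For $\psi\in C_c^\infty$, rank by the sign of $x_1-x_2+\tau\psi(Y)$, where $Y=(v_2x_1+v_1x_2)/s^2$.

Write $\theta_1=m+sz/2$ and $\theta_2=m-sz/2$. Then $Y=m-ksz/2+\xi$, where $\xi$ is centred normal, has variance at most $s^2$, and is independent of $\varepsilon_1-\varepsilon_2$. With $\Phi$ and $\phi$ the standard normal distribution function and density, the gain is
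$$s^2\iint\pi(m+sz/2)\,\pi(m-sz/2)\,z\,\mathbb E_\xi\big[\Phi(z+ks\psi(Y))-\Phi(z)\big]\,dz\,dm .$$
Uniformly in $m$, the expectation equals
$$ks\,\psi(m)\phi(z)-\tfrac12k^2s^2z\phi(z)\big(\psi'(m)+\psi(m)^2\big)+O(s^3e^{-z^2/4}).$$
The first term contributes zero, by symmetry in $z$. The product of the two densities has $m$-integral at most $\|\pi\|^2$, and tends to $\pi^2$ in $L^1(dm)$. So the gain divided by $\tau^2$ tends to $-\frac12\int\pi^2(\psi'+\psi^2)$.

We finish with Huber's (1981, Section 4.4) argument for Fisher information. Suppose $\liminf R/\tau^2=A/2<\infty$. Replacing $\psi$ by its multiples gives $|\int\pi^2\psi'|\le2\sqrt A\,\|\pi\psi\|$. By the Riesz representation theorem, $(\pi^2)'=2\pi h$ weakly, for some $h\in L^2$. For each $t>0$, the derivative of $(\pi^2+t)^{1/2}$ is then bounded by $|h|$. Letting $t\downarrow0$ gives $\pi\in H^1$, a contradiction. ∎

## Appendix C. Non-parametric Prior: Upper Bounds

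### C.1 A bound for one pair

Write $\Psi(D,F)=D/\max(F,|D|/K)$, with $\Psi(0,F)=0$. For $p\ge0$, the number $p\Psi(D,p)$ is the projection of $D$ onto $[-Kp,Kp]$. Also $p|\Psi(D,F)-\Psi(D,p)|\le|\Psi(D,F)|\,|F-p|$. Therefore
$$|q-p\Psi(D_0,p)|\le|q-D_0|+(|q|-Kp)_+,\tag{7}$$
$$p|\Psi(D,F)-\Psi(D_0,p)|\le|D-D_0|+|\Psi(D,F)|\,|F-p|.\tag{8}$$

For $|u|\le K\le1/(2\sigma)$, Lemma 2.2(i) gives two further inequalities:
$$\eta|q-pu|\le\sigma K|q-pu|+12W,\qquad\sigma|uq|\le\sigma K|q-pu|+8W.\tag{9}$$
For the first, if $|q|\ge Kp$, use $|q-pu|\le2|q|$. Otherwise use $\eta\le\sigma K+\sigma W/p$ and $|q-pu|\le2Kp$. For the second, if $p|u|>2|q|$, then $|q|\le|q-pu|$. Otherwise $\sigma|uq|\le\min(|q|,2\sigma q^2/p)\le8W$.

Consider units 1 and 2, and condition on the other observations. Let $D_0,F_0$ be $D,F$ with the terms for these two units deleted, still normalised by $n$. Then
$$|D-D_0|\le CK^2/n,\qquad|F-F_0|\le CK/n.$$
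Define
$$\psi(x)=\Psi(D_0(x),p),\qquad G=|q-p\psi(x)|,\qquad J=p\sup|\hat\psi(z)-\psi(x)|,\qquad u^*=\sup|\hat\psi(z)|.$$
The suprema are over $|y-x|\le\sigma$ and $z\in\{x,y\}$, with $\hat\psi$ computed using $x_1=x$ and $x_2=y$. They therefore account for the influence of the pair on its own ranking.

For a random function $H$, write $\|H\|_*=(\mathbb E\|H\|^2)^{1/2}$. Since $2\sigma^2K\le\sigma$, the method agrees with the point estimates on $|d|>\sigma$. Also $p\Gamma\le2\sigma^2J$. Proposition 2.3(i), (ii) and (9) show that the excess loss $R_{12}$ for this pair satisfies
$$\sqrt{2R_{12}}\le|\tau|\,\|G\|_*+C\sigma^2\big(\sigma K\|G\|_*+\|J\|_*+\|W\|\big).\tag{10}$$

To bound $J$, combine (8), the trivial bound $J\le2Kp$, and
$$|F_0(z)-p|\le|F_0(x)-p|+\sigma|q|+\sigma W+\int_{x-\sigma}^{x+\sigma}|F_0'-\pi'| .$$
By (9), $\sigma|q\hat\psi(z)|\le\sigma K(G+J)+8W$. Moving $\sigma KJ\le J/2$ to the left side gives
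$$J\le C\left\{J_1+u^*|F_0-\pi|+W+\sigma KG+\int_{x-\sigma}^{x+\sigma}\big(|D_0'|+K|F_0'-\pi'|\big)\right\},\tag{11}$$
where $J_1=K\min(\pi,K/n)$.

Define $T(K)=\|(|\pi'|-K\pi)_+\|$ and
$$B(K)^2=\frac1{2\varpi}\int\min(1,|\omega/K|)^{2\beta-2}\omega^2|\mathcal F\pi|^2,\qquad N^2=\frac1{2\varpi}\int\min(1,\sigma^2\omega^2)\,\omega^2|\mathcal F\pi|^2 .$$
From here on, constants may depend on $\beta$, $\chi$ and an upper bound for $\|\pi\|+\|\pi'\|$.

We have $n^{-1}\sum_{j\ge3}\mathbb Ee^{i\omega\varepsilon_j}=1+O(\sigma^2\omega^2+1/n)$, and both filters vanish for $\sigma|\omega|>1$. Plancherel's theorem gives the bias bounds
$$\|\mathbb ED_0-\pi'\|\le B(\Omega)+C(N+1/n),\qquad\sigma\|\mathbb ED_0'\|\le N,$$
$$K\|\mathbb EF_0-\pi\|+\|\mathbb EF_0'-\pi'\|\le C(B(K)+N+K/n).$$
The integrated variance of each estimate is at most $1/n$ times the squared norm of its kernel. For $D_0$ this is $c_\beta\Omega^3/n$, where
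$$c_\beta=\frac1\varpi\int_0^1t^2(1-t^{\beta-1})^2\,dt.$$
For $D_0'$, $F_0$ and $F_0'$, it is at most $C\Omega^5/n$, $CK/n$ and $CK^3/n$ respectively.

Put $\xi=F_0-\mathbb EF_0$. From (7) and (11),
$$\|G\|_*\le\big(B(\Omega)^2+c_\beta\Omega^3/n\big)^{1/2}+T(K)+C(N+1/n),\tag{12}$$
$$\|J\|_*\le C\left\{\|J_1\|+\|u^*\xi\|_*+B(K)+N+\frac Kn+\|W\|+\sigma K\left(\|G\|_*+\sqrt{K^3/n}\right)\right\}.\tag{13}$$
Finally, since $u^*\le K$,
$$\|J_1\|^2\le\frac{K^3}{n}\int\min(\pi,K/n),\qquad\|u^*\xi\|_*^2\le\frac{CK^3}{n}.\tag{14}$$
All these bounds are uniform over pairs.

### C.2 Proof of Theorem 3.1

As in Appendix A, (1) holds with a fixed unbounded $L$, so $\|W\|\to0$. We have $K\to\infty$ and $K^3/n\to0$. By dominated convergence, $B(K)$, $T(K)$ and $N$ tend to zero. For $T(K)$ this uses the fact that $\pi'=0$ almost everywhere on $\{\pi=0\}$. The result follows from (10) and (12)–(14). ∎

### C.3 Upper bounds in Theorem 3.2

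Since $|\mathcal F\pi|\le1$, the quantities $|\pi|_s$ for $0\le s\le\beta$ are bounded on $\mathcal P$, and hence so is $\|\pi\|_\infty$. Condition (1) holds with $L(t)=\max(1,t)^\gamma$. We have
$$N+\|W\|\le C\sigma^\gamma,\qquad B(K)^2\le QK^{2-2\beta},\qquad T(K)\le CK^{1-\beta}.$$
For $\beta>2$, the last bound follows from $\int\pi^2|\lambda|^{2\beta}\le Q'$. For $\beta\le2$, apply Lemmas 2.2(i) and 2.1(ii), which concern only $\pi$, with $2/K$ in place of $\sigma$. Substitution in (10) and (12)–(14) gives the upper bound in (i).

For (ii), take $\Omega=\Omega_n$ and $K=A\Omega$, with $A\ge1$ fixed. The hypothesis implies $\sigma K\to0$. Direct calculation gives
$$Q\Omega^{2-2\beta}+c_\beta\Omega^3/n=\rho_n.$$
We claim that both left sides in (14) are $o(\rho_n)$, uniformly on $\mathcal P_n\times\mathcal E$. For the first, this follows from $\int\min(\pi,K/n)\le\alpha_n+2K(\log n)/n$.

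For the second, let $I=\{x:|x|\le\log n,\ \pi(x)\ge(\log n)^{-2}\}$. Bounding the variance of each kernel term by its second moment gives
$$\mathbb E\xi(x)^2\le C(K/n)(\pi*\nu)(x),$$
where $\nu$ is the average error distribution convolved with the normalised squared kernel. Its first absolute moment is at most $C(\sigma+1/K)$, so $\|\pi*\nu-\pi\|\le C(\sigma+1/K)$. Hence
$$\int_{I^c}\pi*\nu\le\alpha_n+\frac2{\log n}+\sqrt{2\log n}\,\|\pi*\nu-\pi\|=o(1).$$
Thus $I^c$ contributes $o(K^3/n)=o(\rho_n)$ to $\|u^*\xi\|_*^2$.

On $I$, put $\zeta=\Omega/\sqrt n$. Since $pu^*\le|q|+G+J$,
$$u^*|\xi|\le\zeta(|q|+G+J)+K|\xi|1_{|\xi|>\zeta p}.$$
By (12)–(14), the first term has squared norm $O(\Omega^2/n)=o(\rho_n)$. The variable $\xi(x)$ is a sum of independent centred terms bounded by $CK/n$, and has variance at most $CK/n$. So $\mathbb E\xi^4\le C(K/n)^2$. The second term therefore has squared norm at most
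$$\int_I\frac{K^2\,\mathbb E\xi^4}{\zeta^2\pi^2}\le\frac{CK^4(\log n)^5}{n\Omega^2}=o(\rho_n).$$
This proves the claim.

Now (10), (12), (13) and Minkowski's inequality over pairs give
$$\sqrt{\bar R}\le\sqrt{V\rho_n}+\sigma^2\sqrt{\rho_n}\,\big(CA^{1-\beta}+o(1)\big),$$
with $C$ independent of $A$. Since $V\ge c\sigma^4$, letting $A\to\infty$ sufficiently slowly proves the upper bound in (ii). ∎

## Appendix D. Non-parametric Prior: Lower Bounds

Fix a small $\vartheta>0$. Take a smooth compactly supported density $h$ which is constant and at least $1-\vartheta$ on $[0,1]$, and has $\int h^2|h'/h|^{2\beta}<\infty$. A normalised high power of a smooth cutoff function will do.

Put $\pi_0(x)=h(x/T)/T$. Choose $T\ge100$ so large that $|\pi_0|_\beta\le\vartheta\sqrt Q$ and $\int\pi_0^2|\pi_0'/\pi_0|^{2\beta}\le Q'/2$. Let $p_0$ be the value of $\pi_0$ on $[0,T]$. Choose $w\in C_c^\infty(0,T)$ with $0\le w\le1$, $\int w\ge(1-\vartheta)T$, and $w=1$ on $[T/4,3T/4]$.

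### D.1 Lower bound in Theorem 3.2(ii)

Fix any error distributions in $\mathcal E$, and put $\Omega=\Omega_n$. We perturb $\pi_0$ randomly, following Pinsker's construction.

*The random prior.* Use the indices $j$ for which $\omega_j=\varpi j/T$ lies in $[\vartheta\Omega,\Omega)$. Put $s_j(x)=\sqrt{2/T}\sin\omega_jx$ and $a_j=(\Omega/\omega_j)^{\beta-1}-1$. Let $\xi_j$ be independent, with a common smooth compactly supported density of mean 0, variance 1 and Fisher information at most $1+\vartheta$. Define
$$t_j=(1-2\vartheta)\sqrt{\frac{a_j}{nT}}\,\xi_j,\qquad u=\Big(w\sum_j\frac{t_js_j}{\omega_j}\Big)',\qquad\pi_t=\pi_0+u .$$
Then $\int u=0$. Uniformly in $t$, with constants depending on the fixed choices above,
$$\|u\|_\infty=O(\Omega/\sqrt n)=o(1),\qquad\|u'\|_\infty=O(\Omega^2/\sqrt n),\qquad\|u'\|^2=O(\rho_n).\tag{15}$$
For large $n$, $\pi_t$ is therefore a density, and it satisfies the tail condition. If $\beta>2$, then $\|u'\|_\infty\to0$, so the condition involving $Q'$ also holds.

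Since $\mathcal Fw$ decreases rapidly,
$$\big||\omega|^{\beta+1}-\omega_j^{\beta+1}\big|\,|\mathcal Fw(\omega\pm\omega_j)|\le C\Omega^\beta(1+|\omega\pm\omega_j|)^{-2}.$$
Cauchy–Schwarz and the orthonormality of the $s_j$ on $[0,T]$ then give
$$|u|_\beta\le\Big\|w\sum_j\omega_j^\beta t_js_j\Big\|+C\Omega^\beta\Big(\sum_j\frac{t_j^2}{\omega_j^2}\Big)^{1/2}\le(1+o(1))\Big(\sum_j\omega_j^{2\beta}t_j^2\Big)^{1/2}.$$
By a Riemann sum and the definition of $\Omega_n$, the last sum has mean at most $(1-2\vartheta)^2Q+o(1)$. Its variance is $O(1/\Omega)$. So the event $\mathcal A=\{\pi_t\in\mathcal P_n\}$ has probability tending to one.

*Estimating the derivative.* We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose a real parameter $t$ has a smooth compactly supported density with Fisher information $I_0$. Suppose also that the likelihood is smooth in $t$, has fixed support, and has Fisher information at most $I$. Then any estimate of an affine function of $t$ with slope $b$ has Bayes mean squared error at least $b^2/(I+I_0)$.

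Apply this to $t_j$, conditionally on the other coefficients and on the errors. Integrating by parts twice, the slope of $\int_0^Tu's_j$ is $-\omega_j\int ws_j^2$. Its absolute value is at least $(1-\vartheta-o(1))\omega_j$. Even if all the $\theta_i$ are observed,
$$I\le(1+o(1))\frac n{p_0},\qquad I_0\le\frac{1+\vartheta}{(1-2\vartheta)^2}\,\frac{nT}{a_j}.$$
By Bessel's inequality, for large $n$ every estimate $H$ of $u'$ satisfies
$$\mathbb E\int_0^T(H-u')^2\ge(1-C_1\vartheta)\frac1{nT}\sum_j\frac{\omega_j^2a_j}{1+a_j}\ge(1-C_2\vartheta)\rho_n ,$$
where $C_1$ and $C_2$ depend only on $\beta$. The last step uses
$$\rho_n=\frac1{\varpi n}\int_0^\Omega\omega^2\big(1-(\omega/\Omega)^{\beta-1}\big)\,d\omega .$$
Projecting $H$ onto the ball of radius $\sup_t\|u'\|$ cannot increase its error, and makes the squared error $O(\rho_n)$ everywhere. Since $P(\mathcal A)\to1$, every $H$ satisfies
$$\mathbb E\Big[\int_0^T(H-u')^2;\mathcal A\Big]\ge(1-C_2\vartheta-o(1))\rho_n .\tag{16}$$

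*From ranking to estimation.* Take any ranking method and a pair $i,j$ with $\tau=v_i-v_j\ne0$. Condition on the other observations, and form $S$ as in Proposition 2.3(iii). Then $H=p_0S/\tau$ is an estimate to which (16) applies.

We have $W\le2\|\pi_t'\|_\infty$ and $\sigma\Omega\to0$, so (15) shows that $\eta\to0$ uniformly on $(0,T)$. On this interval $\pi_t'=u'$, and $\pi_t/p_0\to1$ uniformly. Proposition 2.3(iii) therefore gives
$$\sqrt{2r(x)}\ge(1-o(1))|\tau|\,|H-u'|-o(1)|\tau u'|-C\sigma^2W .$$
On $\mathcal A$ we have $\|W\|\le C\sigma^\gamma=o(\sqrt{\rho_n})$. Using (15), (16) and Minkowski's inequality over pairs,
$$\big(\mathbb E[\bar R;\mathcal A]\big)^{1/2}\ge\big((1-C_2\vartheta)V\rho_n\big)^{1/2}-o(\sigma^2\sqrt{\rho_n}).$$
The supremum of $\bar R$ over $\mathcal P_n$ is at least $\mathbb E[\bar R;\mathcal A]$. Letting $n\to\infty$ and then $\vartheta\to0$ proves (ii). ∎

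### D.2 Lower bound in Theorem 3.2(i)

It suffices to prove a lower bound of order $\sigma^{4+2\gamma}$. Given that bound, the ratio of the minimax loss to $\sigma^4(\rho_n+\sigma^{2\gamma})$ could tend to zero along a subsequence only if $\sigma^{2\gamma}=o(\rho_n)$ along it. This would contradict D.1.

Put $\omega=c_1/\sigma$ if $\beta\le2$, and $\omega=1$ otherwise. Put $A=c_2\omega^{-\beta}$ and
$$\pi=\pi_0+A\big(w(x)\sin(\omega x)/\omega\big)'.$$
For small positive constants $c_1,c_2$ and large $n$, this density belongs to $\mathcal P$. On $[T/4,3T/4]$ it equals $p_0+A\cos\omega x\ge p_0/2$.

Let $Z$ equal $\sqrt2$ with probability $\frac13$, and $-1/\sqrt2$ otherwise. It has mean 0, variance 1 and non-zero third moment. Give unit $i$ the error distribution of $\pm\sigma_iZ$, choosing the signs independently and uniformly. Every choice lies in $\mathcal E$.

Since $V\ge c\sigma^4$, a fixed positive proportion of the pairs contain a unit with $\sigma_i\ge c'\sigma$. Label such a unit 1 and its partner 2. Condition on all the other signs, and on the observations outside the pair. The method's function $\delta$ is then the same for both signs of unit 1.

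For $x\in[T/3,2T/3]$, the two signs give
$$f_1^\pm=p_0+A\cos(\omega x)\,\mathbb E\cos(\omega\sigma_1Z)\pm A\sin(\omega x)\,\mathbb E\sin(\omega\sigma_1Z),$$
$$g_1^\pm=\mp A\sigma_1\cos(\omega x)\,\mathbb EZ\cos(\omega\sigma_1Z)-A\sigma_1\sin(\omega x)\,\mathbb EZ\sin(\omega\sigma_1Z).$$
Expanding in $\omega\sigma_1$,
$$b_1^+-b_1^-=\frac{A\omega^2\sigma_1^3}{f_1^+}\big(\cos(\omega x)\,\mathbb EZ^3+O(\omega^2\sigma^2)\big).$$
The set of such $x$ with $|\cos\omega x|\ge\frac12$ has measure bounded below. On it, $\Delta:=|b_1^+-b_1^-|\ge c''\sigma^{2+\gamma}$.

Within distance 1 of $x$, we have $b_2'=O(A\omega^2\sigma^2)$, so $y+b_2(y)$ has derivative between $\frac12$ and 2. All the shifts $b_i$ are at most $\sqrt2\,\sigma$ in absolute value. Hence, on a $y$-interval of length at least $\Delta/4$, the two numbers $x+b_1^\pm(x)-y-b_2(y)$ have opposite signs and absolute values at least $\Delta/4$.

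On that interval, the two values of $\ell$ sum to at least $\Delta/4$, whatever $\delta$ is. Both marginal densities are at least $p_0/2$ there. By (2), the excess loss for the pair, averaged over the sign, is at least a constant times $\sigma^{4+2\gamma}$. Averaging over pairs and over the remaining signs completes the proof. ∎
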